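\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inp}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\cor}{\mathrm{cor}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\alg}{\textsf{$\alpha$-NormEC}}

\title{\textbf{The Value of Warm Starts in\\ Distributed Private Optimization}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The method \alg{} solves smooth, non-convex distributed problems under differential privacy with no uniform bound on the gradients. Its guarantee relies on a \emph{warm start}, in which the server learns the average gradient without privacy noise. We determine how far the guarantee can be improved when this step may be repeated. Suppose that $n$ clients are locally $(\epsilon,\delta)$-private except in $m$ rounds, where they may send arbitrary messages of bounded length. If $n\gtrsim m$ and the dimension $d$ exceeds $m$ by a logarithmic factor, we prove that the best achievable gradient norm is
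\[
\Theta\left(\sqrt{LF}\,\min\left\{\sqrt[4]{\frac{d}{mn\epsilon^2}},\ \frac{1}{\sqrt m}\right\}\right),
\]
where $L$ is the smoothness constant and $F$ is the initial suboptimality. Thus $m$ warm starts are worth an $m$-fold increase in the number of clients, until $m$ steps of gradient descent do better. The lower bound holds for fully interactive protocols with unlimited local computation, and a restarted \alg{} attains it. We also obtain matching bounds when the $m$ rounds use a trusted aggregator and the whole protocol must be private.
\end{abstract}

\section{Introduction}

Private federated learning requires a bound on each client's update. Enforcing this bound by clipping or normalization biases the average, and the bias can stop convergence when the clients are heterogeneous. \citet{shulgin2025a} addressed this with \alg, which combines smoothed normalization with error feedback. Under smoothness alone, they bound the gradient norm by a term of order $\sqrt[4]{d\log(1/\delta)/(n\epsilon^2)}$ plus $2R$, where $R$ is the error in the clients' initial memory vectors.

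For $R$ to be small, each client must start with a memory close to its own gradient. The server must also know the exact average of these memories. This warm start is not covered by the privacy noise, and \citet{shulgin2025b} suggest carrying it out by secure aggregation. The method therefore uses two resources: many locally private messages, and one round of a more trusted kind.

If one such round is affordable, a few more may be. They could be placed adaptively, and they could carry Hessians, sketches or solutions of local problems. We ask: \emph{what accuracy is possible with $m$ such rounds and unlimited locally private interaction?}

Lower bounds for either resource alone do not answer this question. Bounds from private mean estimation fail once a single exact average is available. Bounds on the number of rounds fail because the private rounds are unlimited. In fact, we show that the two resources together are polynomially stronger than either one.

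\subsection{Contributions}

\paragraph{$\bullet$ A lower bound for all protocols with $m$ warm starts.}
Our main result is Theorem~\ref{thm:lower} in Section~\ref{sec:open}. It gives the rate in the abstract as a lower bound, even if privacy is waived entirely in the $m$ rounds. Clients may compute anything from their functions and may spend their privacy budgets in a data-dependent way. For $m=1$, it shows that the exponent $1/4$ of \citet{shulgin2025a} cannot be improved, even when $R=0$.

\paragraph{$\bullet$ Optimality of restarted \alg.}
Theorem~\ref{thm:upper} shows that \alg, restarted at equal intervals and run with a one-bit randomizer, matches the lower bound up to a universal constant. Sending more than a rounded gradient at a restart does not improve the rate.

\paragraph{$\bullet$ The optimal rate with a trusted aggregator.}
In Section~\ref{sec:trusted}, the restarts are private too. We find the optimal rate as a function of $m$, from the accuracy of local privacy to that of central privacy.

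\section{Related Work}

\paragraph{Private methods with error feedback.}
\textsf{EF21} \citep{richtarik2021} was combined with clipping by \citet{khirirat2023} and with smoothed normalization by \citet{shulgin2025a}. \citet{shulgin2025b} add local steps and client sampling. Their gain from sampling uses privacy amplification, which is unavailable when the server sees who was sampled. \citet{islamov2025} point out the dependence of these methods on initialization. They avoid it and obtain a gradient norm of order $(d/(n\epsilon^2))^{1/6}$, up to logarithms, for $d\le n\epsilon^2$. Periodic resets of a gradient-difference estimator are familiar from variance reduction \citep{fang2018} and its private versions \citep{arora2023,murata2023}. Our upper bounds adapt this idea.

\paragraph{Lower bounds for stationary points.}
\citet{carmon2020} and \citet{arjevani2023} use chains of hidden directions to bound the number of oracle calls. We borrow the chain, the soft projection, and the idea of switching on a link only after all earlier ones. Splitting a chain between two groups of clients appears in \citet{arjevani2015} and \citet{sun2018}. \citet{fazla2026} treat unbounded variance by forcing the algorithm to travel far, an idea we use in Appendix~\ref{app:trusted}. These results restrict how an algorithm accesses the functions or forms its iterates. Our clients know their functions completely.

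\paragraph{Local privacy and communication.}
Optimal rates for locally private mean estimation are due to \citet{duchi2018}. Interactive protocols were treated by \citet{duchi2019} and, through Fisher information, by \citet{barnes2020}. \citet{joseph2019} showed that full interactivity is more powerful when privacy losses need not add up across messages, and our model allows this. Our construction also draws on pointer chasing \citep{nisan1993} and on hiding a signal among many coordinates \citep{shamir2014}.

\paragraph{Mixed trust models.}
\citet{avent2017} and \citet{beimel2019} study a model in which a few \emph{clients} trust a curator, and the latter exhibit tasks where the combination beats both parts. In our model, all clients extend trust for a few \emph{rounds}. We know of no earlier lower bound for non-convex optimization in this model.

\section{Preliminaries}

\subsection{Notations}
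We write $\norm{\cdot}$ for the Euclidean norm and $\log$ for the natural logarithm. The letters $C,c>0$ denote universal constants that may change between occurrences. Throughout, $0<\epsilon\le1$, $m\ge1$, and
\[
\rho:=\sqrt{\frac{d}{n\epsilon^2}},\qquad \vartheta:=\min\left\{\frac{\rho}{\sqrt m},\frac1m\right\}.
\]

\subsection{Problem Formulation}
Client $i$ holds $f_i:\R^d\to\R$. We seek a point $\hat x$ with small $\norm{\nabla f(\hat x)}$, where $f:=\frac1n\sum_{i=1}^nf_i$. The starting point is $x^0=0$.

\begin{assumption}\label{as:main}
For known $L,F>0$ and $G\ge\sqrt{LF}$:
\begin{enumerate}
\item Each $f_i$ is \emph{admissible}: $\nabla f_i$ is $L$-Lipschitz and $\norm{\nabla f_i(x^0)}\le G$.
\item $f(x^0)-\inf f\le F$.
\end{enumerate}
\end{assumption}
The bound $G$ applies only at $x^0$. In Section~\ref{sec:open} it affects only the length of the messages.

\subsection{\alg{} and Its Warm Start}
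Let $\mathrm{Norm}_\alpha(g):=g/(\alpha+\norm g)$. An iteration of \alg{} is
\begin{gather}
\Delta_i^k=\mathrm{Norm}_\alpha(\nabla f_i(x^k)-g_i^k),\qquad g_i^{k+1}=g_i^k+\beta\Delta_i^k,\qquad
\hat g^{k+1}=\hat g^k+\frac\beta n\sum_{i=1}^n\hat\Delta_i^k,\label{eq:ec}\\
x^{k+1}=x^k-\gamma\,\hat g^{k+1}/\norm{\hat g^{k+1}},\label{eq:step}
\end{gather}
where $\hat\Delta_i^k$ is a private, unbiased estimate of $\Delta_i^k$ and $0/0=0$. Corollary~2 of \citet{shulgin2025a} assumes $\hat g^0=\frac1n\sum_ig_i^0$ and contains the term $2R=2\max_i\norm{\nabla f_i(x^0)-g_i^0}$. With $g_i^0=0$, this term is already at least $2\norm{\nabla f(x^0)}$. This is why their bound needs a warm start.

\subsection{Protocols with Open Rounds}\label{sec:model}
A \emph{protocol} uses a public random string and a finite number of messages, each from a finite alphabet and seen by everyone. The string and the transcript so far determine who speaks next. The law of the message may depend in any measurable way on these and on the speaker's function. The output $\hat x$ is a function of the string and the transcript. There are two kinds of communication.
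\begin{itemize}
\item In an \emph{open round}, all clients simultaneously send $B$ bits each, with no privacy constraint. There are at most $m$ open rounds, at adaptively chosen times.
\item All other messages are \emph{local}. Their number and length are unrestricted.
\end{itemize}
An \emph{adversary} for client $i$ is a rule that supplies every message other than the local messages of $i$, as a function of the past. The protocol is \emph{locally $(\epsilon,\delta)$-private} if
\begin{equation}\label{eq:dp}
\Pb_{f_i}(\text{transcript}\in E)\le e^\epsilon\,\Pb_{f_i'}(\text{transcript}\in E)+\delta
\end{equation}
for every client $i$, random string, adversary, event $E$ and admissible $f_i,f_i'$. Without open rounds, this is fully interactive local privacy. The adversary also supplies the open messages of $i$, so local messages must be private by themselves and cannot rely on keys exchanged earlier. Run in finite precision, \alg{} with a warm start is such a protocol with $m=1$.

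\section{Non-private Warm Starts}\label{sec:open}

Algorithm~\ref{alg:main} repeats the warm start every $H$ iterations. To avoid a factor $\log(1/\delta)$, it replaces Gaussian noise by a one-bit randomizer in the style of \citet{duchi2018}.

In each iteration, a public coin selects each client independently with probability $1/K$. At the $j$th selection of client $i$, let $\xi\sim\mathcal N(0,I_d)$ be fresh and public, and let $t_j=\tanh(2^{-j-2}\epsilon)$. The client sends a bit $b\in\{\pm1\}$ and the server forms $\hat\Delta_i^k$, where
\begin{equation}\label{eq:bit}
\E[b\mid\xi]=t_j\norm{\Delta_i^k}\operatorname{sign}\inp{\xi}{\Delta_i^k},\qquad
\hat\Delta_i^k=\frac{K\sqrt{\pi/2}}{t_j}\,b\,\xi .
\end{equation}
For a client that is not selected, $\hat\Delta_i^k=0$.

\begin{algorithm}
\caption{Restarted \alg}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} step size $\gamma$. Set $\alpha=\beta=2L\gamma$, $H=\lceil1/(m\vartheta)\rceil$ and $K=mH$.
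\FOR{$k=0,\dots,K-1$}
\IF{$k$ is a multiple of $H$}
\STATE Each client sets $g_i^{k+1}$ to a point of $(\beta/\sqrt d)\mathbb Z^d$ nearest to $\nabla f_i(x^k)$
\STATE \textbf{Open round:} clients send $g_i^{k+1}$, and $\hat g^{k+1}$ is their average
\STATE \textbf{Trusted round (Section~\ref{sec:trusted}):} $\hat g^{k+1}$ is instead given by \eqref{eq:trusted}
\ELSE
\STATE Update $g_i^{k+1}$ and $\hat g^{k+1}$ by \eqref{eq:ec} and \eqref{eq:bit}
\ENDIF
\STATE Update $x^{k+1}$ by \eqref{eq:step}
\ENDFOR
\STATE \textbf{Output:} $\hat x$ drawn uniformly from $x^0,\dots,x^{K-1}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bound]\label{thm:upper}
Let Assumption~\ref{as:main} hold and let $\gamma K=\sqrt{F/(L\vartheta)}$. Then Algorithm~\ref{alg:main} is locally $(\epsilon,0)$-private, uses $m$ open rounds of $B_0:=Cd\log(2ndmG/\sqrt{LF})$ bits per client, and satisfies
\[
\E\norm{\nabla f(\hat x)}\le C\sqrt{LF\vartheta}.
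\]
\end{theorem}

Each restart erases the noise that has accumulated in the server's memory. The privacy budget, however, must now serve $m$ epochs, so the gain is only $m^{1/4}$. Our main theorem shows that no protocol avoids this division of the budget.

\begin{theorem}[Lower bound]\label{thm:lower}
There are universal constants $C_\star,c>0$ with the following property. Let $B\ge1$ and
\[
0\le\delta\le\frac{\epsilon}{1000n},\qquad n\ge C_\star m,\qquad d\ge C_\star m\log(ndB).
\]
For every locally $(\epsilon,\delta)$-private protocol with $m$ open rounds of $B$ bits, there are functions satisfying Assumption~\ref{as:main} for which
\[
\Pb\left(\norm{\nabla f(\hat x)}\ge c\sqrt{LF\vartheta}\right)\ge\frac12 .
\]
All the gradients $\nabla f_i(x^0)$ equal one vector that is known in advance.
\end{theorem}

The theorem allows $B$ to be exponential in $d/m$. Some limit on $B$ is necessary, since otherwise a client could send a fine discretization of its whole function.

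\begin{corollary}[Optimal rate]\label{cor:rate}
Under the conditions of Theorem~\ref{thm:lower} and for $B\ge B_0$, the minimax value of $\E\norm{\nabla f(\hat x)}$ is $\Theta(\sqrt{LF\vartheta})$. In particular, if $m\le cLF/\eta^2$, then accuracy $\eta$ is attainable if and only if, up to universal constants,
\[
nm\ \gtrsim\ \frac{d\,(LF)^2}{\epsilon^2\eta^4}.
\]
\end{corollary}

\paragraph{Comparison with either resource alone.}
Table~\ref{tab:rates} compares the rates. For $1\ll m\ll\rho^{-2}$, the combination beats both a single warm start and $m$ steps of gradient descent. For $m\ge\rho^{-2}$, local messages no longer improve the rate.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Resources & Gradient norm$/\sqrt{LF}$ & At $m=1/\rho$\\
\midrule
One warm start and local messages & $\rho^{1/2}$ & $\rho^{1/2}$\\
$m$ open rounds only & $m^{-1/2}$ & $\rho^{1/2}$\\
$m$ open rounds and local messages & $\rho^{1/2}m^{-1/4}$ & $\rho^{3/4}$\\
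\bottomrule
\end{tabular}
\caption{Optimal rates for $m\le\rho^{-2}$, up to constants.}\label{tab:rates}
\end{table}

\paragraph{Proof outline.}
To find a stationary point of our instance, a protocol must follow a chain of secrets
$a_0\to u_1\to a_1\to\cdots\to u_T\to a_T$ with $T=10m$. Odd clients hold the links $a_{s-1}\to u_s$, and even clients hold the links $u_s\to a_s$. Each client holds each of its links among a great many decoys and cannot tell which is real. As a result, an open round advances the chain by at most one stage.

An odd client sees only a random vector with mean $pu_s$. Passing a stage by local messages should then use about $d/p^2$ of the total budget $n\epsilon^2$. With $p$ a small multiple of $\min\{1,\rho\sqrt T\}$, few stages can be passed this way, and the gradient norm stays of order $\sqrt{LFp/T}$.

There are two main difficulties. First, every $u_s$ must have dimension of order $d$. Giving each stage its own $d/T$ coordinates would yield only $\sqrt{LF\rho/m}$. We therefore let all the $u_s$ share one long block of coordinates, and record progress in short blocks that hold the $a_s$. Second, the time at which a stage has used its share of the budget depends on the secret, and so may reveal it. We end each stage by an exponential clock whose rate is log-Lipschitz in $u_s$. This keeps the Fisher information of the stopped experiment small.

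\section{Private Warm Starts}\label{sec:trusted}

We now replace the open rounds by \emph{trusted rounds}. The $B$-bit messages go to a trusted party, which publishes a randomized function of them. Local messages must still satisfy \eqref{eq:dp}. In addition, the server's whole view, including $\hat x$, must be $(\epsilon,\delta)$-differentially private with respect to replacing one $f_i$. Our algorithm asks the trusted party only for a noisy sum, as in secure aggregation \citep{bonawitz2017} with added noise. Put
\[
\rho_{\rm c}:=\frac{\sqrt{d\log(1/\delta)}}{n\epsilon}.
\]
Let $r_i^j$ be the rounded gradient of client $i$ at restart $j$, and let $r_i^{-1}=0$. At restart $j$, the trusted party publishes $y^j$, and the server resets its memory:
\begin{equation}\label{eq:trusted}
y^j=\frac1n\sum_{i=1}^n(r_i^j-r_i^{j-1})+\mathcal N(0,\varsigma_j^2I_d),\qquad \hat g^{jH+1}=y^0+\dots+y^j.
\end{equation}
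Here $\varsigma_0=16(G+L\gamma)\rho_{\rm c}/\sqrt d$, and $\varsigma_j=48L\gamma H\sqrt m\,\rho_{\rm c}/\sqrt d$ for $j\ge1$.

\begin{theorem}[Trusted rounds]\label{thm:trusted}
In addition to the conditions of Corollary~\ref{cor:rate}, let $\delta>0$, $C\log(1/\delta)\le d\le n\epsilon^2$ and $G\le\sqrt{LF/\rho_{\rm c}}$. Then the minimax value of $\E\norm{\nabla f(\hat x)}$ over protocols with $m$ trusted rounds is
\[
\Theta\left(\sqrt{LF(\vartheta+\rho_{\rm c})}\right).
\]
Algorithm~\ref{alg:main} attains it with $\gamma K=\sqrt{F/(L(\vartheta+\rho_{\rm c}))}$.
\end{theorem}

Within the range of the theorem there are three regimes. The error falls as $m^{-1/4}$ until $m\approx\rho^{-2}$, then as $m^{-1/2}$ until $m\approx1/\rho_{\rm c}$, and is constant afterwards. In the first two regimes, making the warm starts private costs only a constant factor. Reaching the last regime takes as many trusted rounds as it would without any local messages.

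\section{Conclusion}

We have determined the value of the warm start in \alg. One warm start cannot improve the exponent $1/4$, and $m$ of them act like $m$ times as many clients until gradient descent takes over. Restarting \alg{} is optimal whether the restarts are open or trusted.

Our lower bound needs $d\gtrsim m\log(ndB)$ and $\epsilon\le1$, and it concerns information-theoretic privacy. The optimal rate in lower dimension, and its analogue for convex problems, are not settled here.

\appendix

\section{Basic Facts}

Let $\Hel^2(P,Q)=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$. It is jointly convex, $\Hel$ is a metric, $\Hel^2\le\KL$, and $\|P-Q\|_1\le2\Hel(P,Q)$.

Let $u$ be uniform on $[-1,1]^k$, and let $\vol$ denote its law. This law is a $1$-Lipschitz image of the standard Gaussian. The inequality of \citet{gross1975} therefore gives $\KL(\pi\|\vol)\le\frac12\E_\pi\norm{\nabla\log\pi}^2$ for every density $\pi$ with Lipschitz logarithm. Applied to the posterior of $u$ given an observation $O$, as in \citet{aras2019}, it yields
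\begin{equation}\label{eq:lsi}
I(u;O)\le\tfrac12\E\norm{\nabla_u\log\Pb(O\mid u)}^2 .
\end{equation}
For a set $V(O)$ determined by the observation, Fano's inequality reads
\begin{equation}\label{eq:fano}
\Pb(u\in V(O))\le\frac{I(u;O)+\log2}{\log(1/\E\,\vol(V(O)))}.
\end{equation}
Let $a$ be uniform on $\{\pm1\}^\ell$. For a fixed vector $e$ with $\norm e\le1$, Hoeffding's inequality gives
\begin{equation}\label{eq:hoeff}
\Pb\left(\tfrac{\inp ae}{\norm a}>\tfrac14\right)\le e^{-\ell/32},\qquad
\Pb\left(\norm u^2<\tfrac k4\right)\le e^{-k/72},\qquad
\Pb\left(\tfrac{\inp ue}{\norm u}>\tfrac14\right)\le2e^{-k/128}.
\end{equation}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Note that $1/\vartheta\le K\le2/\vartheta$.

\paragraph{Step 1) Check privacy and message length.}
Since $\norm{\Delta_i^k}\le1$, the likelihood ratio of a client's $j$th bit is at most $(1+t_j)/(1-t_j)=\exp(2^{-j-1}\epsilon)$. The total privacy loss is thus at most $\epsilon/2$ on every transcript. All iterates satisfy $\norm{\nabla f_i(x^k)}\le G+L\gamma K$, and $1/\vartheta\le m+\sqrt{mn}$. Hence a rounded gradient takes at most $B_0$ bits.

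\paragraph{Step 2) Bound the clients' memory error.}
We claim that $\norm{\nabla f_i(x^k)-g_i^{k+1}}\le\beta/2$ for all $k$. At a restart this is the rounding error. At other iterations, induction gives $r:=\norm{\nabla f_i(x^k)-g_i^k}\le\beta/2+L\gamma=\beta$. The update \eqref{eq:ec} leaves the error $r^2/(\beta+r)\le\beta/2$.

\paragraph{Step 3) Bound the server's memory error.}
Given the past, the vectors $\hat\Delta_i^k-\Delta_i^k$ are centered and independent across clients. If $J$ counts the earlier selections of client $i$, then $\E4^J\le(1+3/K)^K\le e^3$. Therefore
\[
\E\|\hat\Delta_i^k\|^2=\tfrac\pi2Kd\,\E t_{J+1}^{-2}\le CKd/\epsilon^2 .
\]
At most $H-1$ noisy updates follow a restart, and $H=1$ unless $\vartheta=\rho/\sqrt m$. It follows that
\[
\E\Big\|\hat g^{k+1}-\frac1n\sum_ig_i^{k+1}\Big\|^2\le C\beta^2(H-1)K\rho^2\le C(\beta K\vartheta)^2 .
\]

\paragraph{Step 4) Sum the descent inequality.}
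As in \citet{shulgin2025a}, smoothness and \eqref{eq:step} give
\[
f(x^{k+1})\le f(x^k)-\gamma\norm{\nabla f(x^k)}+2\gamma\norm{\hat g^{k+1}-\nabla f(x^k)}+L\gamma^2/2 .
\]
Summing and using $1/K\le\vartheta$, we obtain
\begin{equation}\label{eq:ub}
\E\norm{\nabla f(\hat x)}\le\frac F{\gamma K}+CL\gamma K\vartheta .
\end{equation}
The choice of $\gamma$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm:lower}}

In this appendix $k$ is a dimension and $t$ indexes messages. Let $\nu\le1/2$ be a small universal constant. The constants $C$ below do not depend on $\nu$. We fix $\nu$ first and then take $C_\star$ large. Set
\[
T=10m,\qquad k=\lfloor d/2\rfloor,\qquad \ell=\lceil4096\log(ndB)\rceil,\qquad \kappa=e^{-\ell/1024},\qquad p=\nu\min\{1,\rho\sqrt T\}.
\]
Then $(T+1)\ell+k\le d$, $k\ge2048\ell$ and $\kappa\le(ndB)^{-4}$. Since $\rho\ge\sqrt{d/n}$, the ratio $\sqrt{T/n}/p$ is as small as we wish.

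\subsection{The Hard Instance}

\paragraph{Secrets and links.}
Let $a_0=(1,\dots,1)\in\{\pm1\}^\ell$. Draw $a_1,\dots,a_T$ uniformly from $\{\pm1\}^\ell$ and $u_1,\dots,u_T$ uniformly from $[-1,1]^k$, all independently. Write $\theta$ for this collection. Let $q_u(z)=\prod_j\frac12(1+pu_jz_j)$ be the product law on $\{\pm1\}^k$ with mean $pu$.

There are $2T$ \emph{links}, ordered as $\sU_1,\sA_1,\dots,\sU_T,\sA_T$. Each holder of a link has its own list of (key, value) pairs for that link:
\begin{center}
\begin{tabular}{lllll}
\toprule
Link & Holders & List length & Pairs lie in & Planted pair of client $i$\\
\midrule
$\sU_s$ & odd $i$ & $\lceil e^{\ell/128}\rceil$ & $\{\pm1\}^\ell\times\{\pm1\}^k$ & $(a_{s-1},z_{i,s})$, $z_{i,s}\sim q_{u_s}$\\
$\sA_s$ & even $i$ & $\lceil e^{k/512}\rceil$ & $[-1,1]^k\times\{\pm1\}^\ell$ & $(u_s,a_s)$\\
\bottomrule
\end{tabular}
\end{center}
A list is first filled with independent uniform pairs, called \emph{decoys}. One uniformly random position is then overwritten by the planted pair. Given $\theta$, all lists are independent.

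\paragraph{Functions.}
Write $x=(x_0,\dots,x_T,v)$ with blocks $x_j\in\R^\ell$ and $v\in\R^k$. The remaining coordinates are unused. Let
\[
\sigma(y)=\frac{y}{\sqrt{1+\norm y^2}},\qquad \cor(a,y)=\frac{\inp a{\sigma(y)}}{\norm a}.
\]
The first two derivatives of $\sigma$ are bounded independently of the dimension. Fix smooth nondecreasing $\Psi,\Gamma:\R\to[0,1]$ such that $\Psi=0$ on $(-\infty,0.8]$, $\Psi'\ge1$ on $[0.85,0.9]$, $\Gamma=0$ on $(-\infty,0.85]$, and $\Gamma=1$ on $[0.9,\infty)$. Let $\lambda=2^{-12}$, let $w$ be a large universal constant, and put
\[
\varphi_0(x)=\frac{p\lambda}2\Big(\sum_{j=0}^T\norm{x_j}^2+w\norm v^2\Big)-p\,\cor(a_0,x_0).
\]
Below, sums over a link run over the list of client $i$. For even $i$, let
\[
\varphi_i=\varphi_0-p\sum_{s=1}^T\sum_{(u,a)\in\sA_s}\Gamma(\cor(u,v))\,\cor(a,x_s).
\]
For odd $i$, let $o_j=\sum_{(a,z)\in\sU_{j+1}}\Gamma(\cor(a,x_j))$ for $0\le j<T$, let $o_T=0$, and let
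\begin{align*}
\varphi_i&=\varphi_0-pw^2\sum_{s=1}^T\sum_{(a,z)\in\sU_s}\Psi(\cor(a,x_{s-1}))-w\Phi_i,\\
\Phi_i&=\sum_{s=1}^T(1-o_s)\Big(\prod_{j<s-1}o_j\Big)\sum_{(a,z)\in\sU_s}\Gamma(\cor(a,x_{s-1}))\,\cor(z,v).
\end{align*}
On average over the clients, if $x_s$ is the first block not aligned with its secret, then $\Phi_i$ pulls $v$ toward $u_s$. The even clients then pull $x_s$ toward $a_s$. The $\Psi$ term holds $x_s$ there, which frees $v$ for the next stage.

\paragraph{The good event.}
Keys of $\sU_s$ belong to the block $x_{s-1}$, and keys of all the $\sA_s$ belong to $v$. A key is \emph{active} at $x$ if its $\cor$ with its block is at least $0.8$. An inactive key contributes nothing in a neighborhood of $x$. A family of keys is \emph{separated} if any two in the same block have cosine at most $1/4$. Each block then has at most one active key, because $1.6^2>2+2/4$.

Let $\bar z_s$ be the average of $z_{i,s}$ over odd $i$. Let $\mathcal G$ be the event that
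\begin{enumerate}
\item the planted keys, each counted once, and the decoy keys of all clients form a separated family;
\item $\norm{u_s}^2\ge k/4$ and $\norm{\bar z_s-pu_s}^2\le200Tk/n$ for every $s$.
\end{enumerate}
By \eqref{eq:hoeff}, the first condition fails with probability at most $4Tn^2e^{-\ell/64}+8T^2n^2e^{-k/256}$. Also $\sum_s\E\norm{\bar z_s-pu_s}^2\le2Tk/n$. Markov's inequality and \eqref{eq:hoeff} give $\Pb(\mathcal G)\ge0.98$.

\subsection{Geometry of the Instance}

\begin{lemma}\label{lem:block}
Let $J$ be the Jacobian of $\sigma$. If $\norm e=1$, $b\ge1/8$ and $\inp e{\sigma(y)}\le0.9$, then $\norm{\lambda y-bJ(y)e}\ge2^{-16}$.
\end{lemma}
\begin{proof}
Put $r=\sqrt{1+\norm y^2}$, $\sigma=\sigma(y)$ and $\omega=\inp e\sigma$. Then $y=r\sigma$, $Je=(e-\omega\sigma)/r$ and $1-\omega^2\ge1-\norm\sigma^2=r^{-2}$. If $r\le4$, the inner product of $\lambda y-bJe$ with $e$ is at most $4\lambda-b/r^3\le-2^{-10}$. If $r\ge4$, its inner product with $e-\sigma$ is
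\[
\lambda r(\omega-\norm\sigma^2)-\frac br\Big(1-\omega^2-\frac\omega{r^2}\Big)\le-0.15\lambda,
\]
because $\norm\sigma^2\ge15/16$ and the last bracket is nonnegative. Finally, $\norm{e-\sigma}\le2$.
\end{proof}

\begin{lemma}\label{lem:geom}
There is a universal $C_0\ge1$ with the following properties. If the keys of client $i$ are separated, then $\nabla\varphi_i$ is $C_0$-Lipschitz, and $\nabla\varphi_i(0)=\nabla\varphi_0(0)$ has norm $p$. On $\mathcal G$, the average $\varphi=\frac1n\sum_{i=1}^n\varphi_i$ satisfies $\varphi(0)-\inf\varphi\le C_0pT$, and
\[
\norm{\nabla\varphi(x)}\ge2^{-17}p\qquad\text{whenever }\cor(a_T,x_T)<0.9 .
\]
\end{lemma}
\begin{proof}
\textbf{Step 1) Prove smoothness.}
No key is active at $0$, which gives the claim about $\nabla\varphi_i(0)$. Near any point, at most one key per block contributes. So the double sum for an even client has at most one nonzero term, and the $\Psi$ term has a bounded block-diagonal Hessian.

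It remains to treat $\Phi_i$. Locally,
\[
\Phi_i=\sum_{s=1}^Tg_s\,b_s(v),\qquad g_s=(1-o_s)\prod_{j<s}o_j,
\]
where $b_s=\cor(z,\cdot)$ for a fixed $z$ depending on $s$, and each $o_j$ involves one fixed key. Toss independent coins with success probabilities $o_0,\dots,o_T$. Then $g_s$ is the probability that the first failure is at $s$. The function $\Phi_i$ is affine in each $o_j$, and for $j<j'$,
\begin{equation}\label{eq:coins}
\Big|\frac{\partial\Phi_i}{\partial o_j}\Big|,\ \Big\|\nabla_v\frac{\partial\Phi_i}{\partial o_j}\Big\|\le2\prod_{l<j}o_l,\qquad
\Big|\frac{\partial^2\Phi_i}{\partial o_j\partial o_{j'}}\Big|\le2\prod_{l<j',\,l\ne j}o_l .
\end{equation}
Hence the diagonal blocks of its Hessian are bounded. Since $1-\Gamma$ is nonnegative with bounded second derivative, $\norm{\nabla o_j}^2\le C(1-o_j)$. The off-diagonal blocks have rank at most one, so their total squared Frobenius norm is at most
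\[
C\sum_j(1-o_j)\prod_{l<j}o_l+C\sum_{j<j'}(1-o_j)(1-o_{j'})\prod_{l<j',\,l\ne j}o_l\le2C .
\]
The last bound holds because the summands are the probabilities that the first failure is at $j$, and that the first two failures are at $j$ and $j'$.

\textbf{Step 2) Remove the decoys.}
Assume $\mathcal G$. Let $\tilde\varphi$ be obtained from $\varphi$ by deleting all decoys and replacing $\bar z_s$ by $pu_s$. Write $y_j=\cor(a_j,x_j)$ and $y_s'=\cor(u_s,v)$. Let $c_{\rm o}\ge1/2$ and $c_{\rm e}\ge1/3$ be the fractions of odd and even clients. With $o_j=\Gamma(y_j)$ for $j<T$ and $o_T=0$,
\[
\frac{\tilde\varphi}p=\frac{\varphi_0}p-c_{\rm o}w^2\sum_{j<T}\Psi(y_j)-c_{\rm o}w\sum_{s=1}^Tg_s\frac{\norm{u_s}}{\sqrt k}y_s'-c_{\rm e}\sum_{s=1}^T\Gamma(y_s')y_s .
\]
At any $x$, at most $T+1$ clients own an active decoy. With or without decoys, $|\Phi_i|\le1$ and each block of $\nabla(\varphi_i-\varphi_0)$ has norm at most $C$. Using also the bound on $\bar z_s-pu_s$, each block of $\nabla\varphi-\nabla\tilde\varphi$ has norm at most
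\[
C\big(T/n+\sqrt{T/n}\big)\le2^{-17}p .
\]
The same comparison gives $|\frac1n\sum_{i\text{ odd}}\Phi_i|\le2p$. All other terms of $\varphi$ are at least $-CpT$, and $\varphi(0)=0$. This proves the bound on $\varphi(0)-\inf\varphi$.

\textbf{Step 3) Find a block with a large gradient.}
Let $j\le T$ be the first index with $y_j<0.9$. Then $\nabla_{x_j}\tilde\varphi/p=\lambda x_j-bJ(x_j)a_j/\norm{a_j}$ for a scalar $b$. By the bound in \eqref{eq:coins},
\[
b\ge\mathbf 1_{j=0}+\mathbf 1_{j\ge1}\,c_{\rm e}\Gamma(y_j')+\mathbf 1_{j<T}\,c_{\rm o}\big(w^2\Psi'(y_j)-2w\Gamma'(y_j)\big).
\]
For large $w$, the last term is nonnegative, and it is at least $1$ if $o_j>0$. So Lemma~\ref{lem:block} gives $\norm{\nabla_{x_j}\tilde\varphi}\ge2^{-16}p$ unless $j\ge1$, $o_j=0$ and $y_j'<0.9$.

In this remaining case, $g_j=1$ and every other $g_s$ vanishes. At most one $u_s$ is active, so $\nabla_v\tilde\varphi/p$ is within distance $\max\Gamma'$ of
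\[
w\Big(\lambda v-b'J(v)\frac{u_j}{\norm{u_j}}\Big),\qquad b'=\frac{c_{\rm o}\norm{u_j}}{\sqrt k}\ge\frac14 .
\]
For large $w$, Lemma~\ref{lem:block} gives $\norm{\nabla_v\tilde\varphi}\ge2^{-16}p$. Step 2 completes the proof.
\end{proof}

Give client $i$ the function $f_i(x)=(Lr^2/C_0)\varphi_i(x/r)$, where $r^2=F/(LpT)$. If its own keys are not separated, give it the zero function instead. Each $f_i$ is then admissible and is determined by the lists of client $i$. On $\mathcal G$, Assumption~\ref{as:main} holds. Since $p/T\ge\nu\vartheta/10$, on $\mathcal G$ we also have
\begin{equation}\label{eq:goal}
\cor(a_T,\hat x_T/r)<0.9\quad\Longrightarrow\quad\norm{\nabla f(\hat x)}\ge c\sqrt{\nu LF\vartheta}.
\end{equation}

\subsection{Reduction to Pure Privacy}

Fix the public random string. List the messages one at a time, with the odd clients first in each open round. Pad all transcripts to a common length $N$, and let $h_t$ be the first $t$ messages. Replace each message by a uniform one with a tiny probability. All message probabilities are now positive, while $\delta$ and the law of the output change arbitrarily little.

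Let $Q_{f_i}$ be the law of a local message of client $i$ given the past, and let $Q_0$ be this law for the zero function. Let $Z(h)$ be the product of the ratios $Q_{f_i}/Q_0$ over the local messages of $i$ in $h$. The next lemma is an interactive counterpart of the reduction of \citet{bun2018}.

\begin{lemma}\label{lem:pure}
If $\delta\le\epsilon/10$, the laws $Q_{f_i}$ can be modified so that $e^{-2\epsilon}\le Z(h)\le e^{2\epsilon}$ for all $h$ and $f_i$. For every $f_i$ and every adversary, the law of the transcript changes by at most $60\delta/\epsilon$ in total variation.
\end{lemma}
\begin{proof}
Fix $f_i$. Let $\E_0$ denote expectation when the client uses $Q_0$. Define
\[
U(h)=\max\E_0[(Z(h_N)-e^\epsilon)_+\mid h],\qquad V(h)=\max\E_0[(e^{-\epsilon}-Z(h_N))_+\mid h],
\]
where the maxima are over adversaries continuing from $h$. By \eqref{eq:dp}, the initial values satisfy $U_0,V_0\le\delta$.

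Consider the conditional mean of $Z(h_N)$ clipped to $[e^{-\epsilon},e^\epsilon]$. It is at least $Z-U+V$ for the adversary attaining $V$, and at most $Z-U+V$ for the one attaining $U$. Hence $Z-U+V\in[e^{-\epsilon},e^\epsilon]$.

At the client's local messages, $U$ and $V$ are martingales under $Q_0$. At other messages they can only decrease. Let $A$ and $A'$ be their accumulated decreases at those other messages, and put
\[
Z'=Z-(U+A-U_0)+(V+A'-V_0).
\]
This process starts at $1$. It is a martingale at the client's local messages and is constant at all others. Freeze it when $\max(A,A')$ first exceeds $\epsilon/10$, which can happen only at a message where $Z'$ does not move. Then $Z'$ stays within $\epsilon/5$ of $[e^{-\epsilon},e^\epsilon]$, and so in $[e^{-2\epsilon},e^{2\epsilon}]$. The modified client sends $y$ with probability $Q_0(y)Z'(hy)/Z'(h)$.

Since $\E_0(U+A)\le\delta$ and $\E_0(V+A')\le\delta$, freezing has probability at most $20\delta/\epsilon$ under $Q_0$. Without freezing, $Z-Z'\le U+A+V_0$. Applying \eqref{eq:dp} to the event of freezing gives
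\[
\E_0(Z-Z')_+\le20e^\epsilon\delta/\epsilon+3\delta\le60\delta/\epsilon. \qedhere
\]
\end{proof}

Apply the lemma to the clients one by one. For fixed inputs, the rest of the protocol acts as a randomized adversary, so the law of the output changes by at most $0.1$ in total. From now on we study the modified protocol. It has two properties.
\begin{itemize}
\item[(P1)] The product of the probabilities of any run of consecutive local messages of a client is within a factor $e^4$ of a number that does not depend on its input.
\item[(P2)] For any fixed inputs, $\E\sum\KL(Q_{f_i}\|Q_0)\le5\epsilon^2$, where the sum is over the local messages of client $i$.
\end{itemize}
For (P2), note that $1/Z$ is a martingale. The expected sum thus equals $\E\log Z=\E[\log Z+1/Z-1]\le e^{2\epsilon}-1-2\epsilon\le5\epsilon^2$.

\subsection{Links Are Discovered in Order}

For a set $\mathcal X$ of links, let $\Pb^{\mathcal X}$ be the law of the experiment in which the lists of these links are not overwritten. We say that these links are \emph{removed}. Let $D_i$ denote the lists of client $i$. The probability of a transcript is a product $\prod_i\Pi_i(h\mid D_i)$. Under each $\Pb^{\mathcal X}$, the $D_i$ are therefore independent given $\theta$ and $h$.

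For a link $X$, a holder $i$ and a pair $\xi$, define
\[
\psi_i^X(h;\xi)=\frac{\E[\Pi_i(h\mid D_i)\mid\theta,\ \xi\text{ is planted in the list for }X]}{\E[\Pi_i(h\mid D_i)\mid\theta,\ X\text{ is removed}]} .
\]
This depends on $\theta$ only through the other links of client $i$, so it does not involve the two secrets of $X$. Removing links held by the other parity does not affect it. With $\xi$ distributed as the planted pair given $\theta$, put
\[
W^X(h)=\sum_i\E_\xi|\psi_i^X(h;\xi)-1|,\qquad \Lambda^X(h)=\prod_i\E_\xi\psi_i^X(h;\xi).
\]
Then $\Lambda^X$ is the likelihood ratio of $(\theta,h)$ for restoring $X$, and $1-W^X\le\Lambda^X\le\exp(W^X)$.

We say that $X$ is \emph{touched} at the first time $\tau(X)$ at which $W^X(h_t)>\kappa$. If there is no such time, $\tau(X)=\infty$. Only a message from a holder can touch a link. Before that time,
\begin{equation}\label{eq:lr}
1-\kappa\le\Lambda^X\le2 .
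\end{equation}
Write $\tau_s=\tau(\sA_s)$ and $\tau_0=0$.

\begin{lemma}\label{lem:decoy}
Let $X\in\mathcal X$ have list length $M$, and compute $\psi_i^X$ under $\Pb^{\mathcal X}$. Under this law and given $\theta$, each $\psi_i^X(h_t;\xi)$ is a martingale. With $d\xi$ the uniform law on pairs,
\[
\sum_i\E\Big[\int|\psi_i^X(h_N;\xi)-1|\,d\xi\ \Big|\ \theta\Big]\le\frac1{\kappa\sqrt M}.
\]
\end{lemma}
\begin{proof}
Fix $\theta$. The process is a likelihood ratio with respect to $\Pb^{\mathcal X}$, hence a martingale. Given the past, messages of other clients carry no information about $D_i$. The chain rule and (P2) thus give $I(D_i;h_N)\le mB+5$.

The function $\psi_i^X(h;\cdot)$ is the average of the posterior densities of the $M$ pairs in the list. These pairs are independent, so their mutual informations with $h_N$ sum to at most $mB+5$. By Pinsker's and Jensen's inequalities, the left-hand side is at most $n\sqrt{2(mB+5)/M}$. Finally, $n\sqrt{2(mB+5)}\le1/\kappa$.
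\end{proof}

Let $V_s(h)$ be the set of $u\in[-1,1]^k$ such that $\sum_i|\psi_i^{\sA_s}(h';(u,a_s))-1|>\kappa$ for some prefix $h'$ of $h$. This set does not depend on $u_s$, and $\sA_s$ is touched within $h$ exactly when $u_s\in V_s(h)$. Fixing the value $a_s$ costs a factor $2^\ell$ in Lemma~\ref{lem:decoy}. So whenever $\sA_s$ is removed, Doob's inequality gives
\begin{equation}\label{eq:vol}
\E\,\vol(V_s(h_N))\le\kappa^{-2}2^\ell e^{-k/1024}\le e^{-k/2048}\le\kappa .
\end{equation}

\begin{lemma}\label{lem:order}
If the link $Y$ directly follows the link $X$, then $\Pb(\tau(Y)<\tau(X))\le5\kappa$.
\end{lemma}
\begin{proof}
We first show that $\Pb^{X,Y}(\tau(Y)<\infty)\le2\kappa$. If $(X,Y)=(\sU_s,\sA_s)$, then under this law $u_s$ is independent of the transcript and the other secrets. The claim follows from \eqref{eq:vol}.

If $(X,Y)=(\sA_{s-1},\sU_s)$, remove $\sA_s$ as well. Now $(a_{s-1},u_s)$ is independent of the transcript and the other secrets. The average of $q_{u_s}$ over $u_s$ is uniform. By Lemma~\ref{lem:decoy} and Doob's inequality, $\sU_s$ is touched with probability at most $\kappa^{-2}e^{-\ell/256}\le\kappa$. Restoring $\sA_s$ changes the law of $(\theta,h_N)$ in total variation by
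\[
\E(1-\Lambda^{\sA_s})_+\le\E W^{\sA_s}(h_N)\le\kappa^{-1}2^\ell e^{-k/1024}\le\kappa .
\]
Here $\psi^{\sA_s}_i$ is computed with $\sA_{s-1}$ removed, and we used Lemma~\ref{lem:decoy} again. This proves the claim.

Next restore $X$. Applying \eqref{eq:lr} at time $\tau(Y)$ gives $\Pb^Y(\tau(Y)<\tau(X))\le4\kappa$. On the complementary event, $Y$ is untouched at time $\tau(X)\wedge N$, because one message cannot touch both links. By \eqref{eq:lr} for $Y$, this event has probability at least $(1-\kappa)(1-4\kappa)$ under $\Pb$.
\end{proof}

\subsection{The Cost of One Stage}

Fix $s$. For odd $i$, let $\pi_i$ be the law of $z_{i,s}$ given $\theta$ and the current transcript $h$:
\begin{equation}\label{eq:post}
\pi_i(z)\ \propto\ q_{u_s}(z)\,\psi_i^{\sU_s}(h;(a_{s-1},z)).
\end{equation}
Suppose that an odd client $i$ sends message $t$. Let $Q_z$ be the law of this message given $\theta$, $h_{t-1}$ and $z_{i,s}=z$. It does not depend on $u_s$. With $\pi_i$ taken at $h_{t-1}$ and $z,z'\sim\pi_i$ independent, define
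\[
c_t=\E\,\Hel^2(Q_z,Q_{z'}),\qquad
\mu_t=\begin{cases}\lambda_{\max}(\operatorname{Cov}_{\pi_i}z)&\text{for a local message,}\\ k&\text{for an open message,}\end{cases}\qquad
\zeta_{s,t}=\frac{p^2\mu_tc_t}{\nu k}.
\]
Note that $\mu_t\le k$. For messages of even clients, put $c_t=\zeta_{s,t}=0$. These are functions of $(\theta,h_{t-1})$, and they are the same under $\Pb$ and $\Pb^{\sA_s}$. With $\bar Q=\E_zQ_z$, the triangle inequality gives
\begin{equation}\label{eq:ckl}
c_t\le4\,\E_z\KL(Q_z\|\bar Q).
\end{equation}
The right-hand side is four times the conditional mutual information between $z_{i,s}$ and the message.

Let $\mathcal E_s$ be an independent exponential variable with mean one. Define the \emph{alarm time}
\[
\chi_s=\min\{t\le N:\ \zeta_{s,1}+\dots+\zeta_{s,t}>\mathcal E_s\},\qquad\min\emptyset=\infty .
\]
The alarm is used only in the analysis and is not seen by the protocol.

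\begin{lemma}\label{lem:stage}
For small enough $\nu$, we have $\Pb(\tau_s<\chi_s)\le0.01$.
\end{lemma}
\begin{proof}
Work under $\Pb^{\sA_s}$, and condition on all secrets except $u=u_s$. Then $u$ affects the lists only through the $z_{i,s}$. Let $O=h_{(\chi_s-1)\wedge N}$ be the transcript before the alarm. We have $\Pb(O=h\mid u)=\Pb(h\mid u)\,g_h(u)$, where
\[
g_h=\begin{cases}e^{-\Sigma}(1-e^{-\zeta})&\text{if }h\text{ has fewer than }N\text{ messages,}\\ e^{-\Sigma}&\text{otherwise.}\end{cases}
\]
Here $\Sigma$ is the sum of the $\zeta_{s,t}$ along $h$, and $\zeta$ is the next term. For $h=O$ we have $\Sigma\le\mathcal E_s$.

\textbf{Step 1) Bound the score of the transcript.}
Let $S(z)=\nabla_u\log q_u(z)$. Its coordinates are $p(z_j-pu_j)/(1-p^2u_j^2)$, so $\norm{S(z)}\le2p\sqrt k$. The score $\nabla_u\log\Pb(h_t\mid u)=\sum_i\E_{\pi_i}S$ is a martingale starting at zero. When client $i$ sends $y$, its posterior changes from $\pi$ to some $\pi_y$. The score then moves by at most $2p\norm{\Delta_y}$, where $\Delta_y=\E_{\pi_y}z-\E_\pi z$.

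For an open message, $\norm{\Delta_y}^2\le4k\,\Hel^2(\pi_y,\pi)$ and
\[
\E_y\Hel^2(\pi_y,\pi)=\E_z\Hel^2(Q_z,\bar Q)\le c_t .
\]
For a local message, $\Delta_y=\operatorname{Cov}_\pi(z,Q_z(y))/\bar Q(y)$. By Cauchy--Schwarz,
\[
\E_y\norm{\Delta_y}^2\le\mu_t\sum_y\frac{\E(Q_z(y)-Q_{z'}(y))^2}{2\bar Q(y)}\le C\mu_tc_t,
\]
since $Q_z(y)\le C\bar Q(y)$ by (P1). In both cases, the increment of the score has conditional second moment at most $Cp^2\mu_tc_t=C\nu k\zeta_{s,t}$. By optional stopping, the score at $O$ has second moment at most $C\nu k\,\E\Sigma\le C\nu k$.

\textbf{Step 2) Bound the score of the alarm.}
By \eqref{eq:post}, $\log\pi_i(z)$ is $4p\sqrt k$-Lipschitz in $u$. Take any nonnegative function of $(z,z')$ that does not depend on $u$. Its mean under $\pi_i\otimes\pi_i$ either vanishes identically or has an $8p\sqrt k$-Lipschitz logarithm. This applies to $c_t$. It also applies to $\mu_t$, because
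\[
\lambda_{\max}(\operatorname{Cov}_{\pi_i}z)=\max_{\norm e=1}\tfrac12\E\inp{z-z'}e^2 .
\]
So each $\zeta_{s,t}$ vanishes identically or has a $16p\sqrt k$-Lipschitz logarithm. Since $\zeta/(e^\zeta-1)\le1$, every possible outcome satisfies $\norm{\nabla\log g_h}\le16p\sqrt k(1+\Sigma)$ for almost every $u$. Hence $\E\norm{\nabla\log g_O}^2\le Cp^2k\le C\nu k$.

\textbf{Step 3) Apply Fano's inequality.}
By \eqref{eq:lsi}, the other secrets and $O$ together carry information at most $C\nu k$ about $u_s$. The event $\{\tau_s<\chi_s\}$ equals $\{u_s\in V_s(O)\}$. By \eqref{eq:fano} and \eqref{eq:vol}, its probability under $\Pb^{\sA_s}$ is at most $C(\nu+1/k)$. On its complement, $\sA_s$ is untouched in $O$. Applying \eqref{eq:lr} to the complement gives $\Pb(\tau_s<\chi_s)\le C(\nu+1/k)+\kappa\le0.01$.
\end{proof}

\subsection{Counting the Stages}

We now work under $\Pb$. Let $\mathcal O$ be the event that all $2T$ links are touched, in their order. On $\mathcal O$, each stage $s\in\{1,\dots,T\}$ is of at least one of the following types:
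\begin{enumerate}
\item[(a)] $\tau_s<\chi_s$;
\item[(b)] an odd client sends an open message at a time in $(\tau_{s-1},\tau_s]$;
\item[(c)] $\chi_s\le\tau_{s-1}\wedge N$;
\item[(d)] $\chi_s\in(\tau_{s-1},\tau_s]$ and (b) fails.
\end{enumerate}
Lemma~\ref{lem:stage} handles type (a). Since $\mathcal E_s$ has density at most one, any set $\mathcal S$ of times determined by $(\theta,h_N)$ satisfies
\begin{equation}\label{eq:alarm}
\Pb(\chi_s\in\mathcal S)\le\E\sum_{t\in\mathcal S}\zeta_{s,t}.
\end{equation}

\paragraph{Step 1) Count type (b).}
The odd messages of an open round are consecutive, and each $\tau_s$ with $s\ge1$ is the time of a message from an even client. So at most $m$ stages are of type (b).

\paragraph{Step 2) Count type (c).}
We have $\zeta_{s,t}\le c_t$. By \eqref{eq:alarm}, \eqref{eq:ckl} and the chain rule,
\[
\Pb(\chi_s\le\tau_{s-1}\wedge N)\le4\sum_{i\text{ odd}}\E\,\KL(\pi_i\|q_{u_s}),
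\]
with $\pi_i$ taken at time $\tau_{s-1}\wedge N$. We have $q_{u_s}\ge4^{-k}$, and $y\log y-y+1\le2k|y-1|$ on $[0,4^k]$. Hence $\KL(\pi_i\|q_{u_s})\le2k\|\pi_i-q_{u_s}\|_1$.

If $\sU_s$ is untouched at this time, \eqref{eq:post} gives $\|\pi_i-q_{u_s}\|_1\le2\kappa$. By Lemma~\ref{lem:order}, it has been touched with probability at most $5\kappa$; for $s=1$ this probability is zero. So type (c) has probability at most $96nk\kappa\le0.01$.

\paragraph{Step 3) Count type (d).}
Let $\mathcal S_s$ be the set of times $t$ such that
\begin{itemize}
\item $s$ is the least index with $\tau_s\ge t$;
\item $\sU_s$ is untouched at time $\tau_{s-1}$;
\item no odd client sends an open message in $(\tau_{s-1},t]$.
\end{itemize}
The sets $\mathcal S_s$ are disjoint. On $\mathcal O$, type (d) implies $\chi_s\in\mathcal S_s$.

Suppose that an odd client $i$ speaks at a time $t\in\mathcal S_s$. At time $\tau_{s-1}$, its posterior was within $2\kappa$ of $q_{u_s}$ in $\ell_1$. Since then it has sent only local messages. By (P1), these multiply the posterior by at most a constant. For every unit vector $e$, therefore,
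\[
\E_{\pi_i}\inp{z-pu_s}e^2\le C(1+8k\kappa)\le C .
\]
Thus $\mu_t\le C$. By \eqref{eq:ckl} and data processing, $c_t\le4\E[\KL(Q_{f_i}\|Q_0)\mid\theta,h_{t-1}]$, a bound that does not depend on $s$. Disjointness, \eqref{eq:alarm} and (P2) now give
\[
\sum_{s=1}^T\Pb(\chi_s\in\mathcal S_s)\le\frac{Cp^2n\epsilon^2}{\nu k}\le C\nu T\le0.01\,T ,
\]
where we used $p^2n\epsilon^2\le\nu^2Td$.

\paragraph{Step 4) Conclude.}
Adding the four types gives $T\,\Pb(\mathcal O)\le m+0.03T$, so $\Pb(\mathcal O)\le0.13$. By Lemma~\ref{lem:order},
\[
\Pb(\tau_T<\infty)\le\Pb(\mathcal O)+10T\kappa\le0.15 .
\]
Under $\Pb^{\sA_T}$, the secret $a_T$ is independent of the output. By \eqref{eq:lr} and \eqref{eq:hoeff},
\[
\Pb\big(\tau_T=\infty,\ \cor(a_T,\hat x_T/r)\ge0.9\big)\le2e^{-\ell/32}\le0.05 .
\]
Returning to the original protocol costs at most $0.1$. So for every public string, with probability at least $0.98-0.3>1/2$, both $\mathcal G$ and the premise of \eqref{eq:goal} hold. Averaging over the string, we find one instance in $\mathcal G$ on which the conclusion of \eqref{eq:goal} has probability at least $1/2$. \qed

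\medskip
Corollary~\ref{cor:rate} follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}, since $\rho^2/m=d/(nm\epsilon^2)$.

\section{Proof of Theorem~\ref{thm:trusted}}\label{app:trusted}

Write $\Lambda=\log(1/\delta)$. The assumptions give $\rho_{\rm c}\le1$.

\paragraph{Step 1) Prove the upper bound.}
For every admissible $f_i$, we have $\norm{r_i^0}\le G+L\gamma$, and $\|r_i^j-r_i^{j-1}\|\le3L\gamma H$ for $j\ge1$. Replace one $f_i$ and condition on the server's past view. The privacy loss of the release $y^j$ is Gaussian with mean $\mu_j^2/2$ and variance $\mu_j^2$. By the choice of $\varsigma_j$, we have $\sum_j\mu_j^2\le\mu^2:=\epsilon^2/(32\Lambda)$.

By the Chernoff bound, these losses sum to at most $\mu^2/2+\mu\sqrt{2\Lambda}\le\epsilon/2$ with probability at least $1-\delta$. The local bits add at most $\epsilon/2$, so the view is $(\epsilon,\delta)$-private. The message length is bounded as in Appendix~\ref{app:upper}.

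The noise in \eqref{eq:trusted} adds an error of expected norm at most $\sqrt d(\varsigma_0+\sqrt m\,\varsigma_1)\le C\rho_{\rm c}(G+L\gamma K)$ to $\hat g^{k+1}$. So \eqref{eq:ub} becomes
\[
\E\norm{\nabla f(\hat x)}\le\frac F{\gamma K}+CL\gamma K(\vartheta+\rho_{\rm c})+CG\rho_{\rm c}\le C\sqrt{LF(\vartheta+\rho_{\rm c})}.
\]

\paragraph{Step 2) Reduce the lower bound to mean estimation.}
Publishing the trusted party's inputs and coins turns trusted rounds into open rounds. Theorem~\ref{thm:lower} thus gives the lower bound $c\sqrt{LF\vartheta}$. It remains to prove the bound $c\sqrt{LF\rho_{\rm c}}$ for any $(\epsilon,\delta)$-private output.

Let $k=d-1$, $g=\lfloor\Lambda/(2\epsilon)\rfloor$ and $J=\lfloor c_1\sqrt{k/\Lambda}\rfloor$, with $c_1$ a small constant. Then $q:=gJ/n=\Theta(\rho_{\rm c})$ and $q\le1/4$. Take $X_1,\dots,X_J\in\{\pm1\}^k$ with average $\bar X$. Give each $X_j$ to $g$ clients, and give the zero vector to the rest. With $D=\sqrt{F/(qL)}$, a client with vector $X$ holds the admissible function
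\[
(s,y)\in\R\times\R^k\ \longmapsto\ \frac{qL}4(s-D)^2+\frac L4\norm y^2-\frac{Ls}{2\sqrt k}\inp Xy .
\]
Minimizing over $y$ shows that $f\ge\frac{qL}4(s-D)^2-\frac{q^2L}4s^2\ge-q^2LD^2/2$. Hence $f(0)-\inf f\le F$.

Suppose that $\norm{\nabla f(s,y)}\le qLD/400$. Then
\[
\|y-qs\bar X/\sqrt k\|\le qD/200,\qquad |s-D|\le D/200+\norm y .
\]
These imply $|s|\ge D/2$ and $\|\sqrt k\,y/(qs)-\bar X\|\le\sqrt k/100$. For the output $(s,y)$, let $M$ be the projection of $\sqrt k\,y/(qs)$ onto $[-1,1]^k$, with $M=0$ if $s=0$. Since $qLD=\sqrt{qLF}$,
\begin{equation}\label{eq:mean}
\E\norm{M-\bar X}\le\sqrt k/100+2\sqrt k\ \Pb\big(\norm{\nabla f(\hat x)}>\sqrt{qLF}/400\big).
\end{equation}

\paragraph{Step 3) Apply fingerprinting.}
We follow the argument of \citet{steinke2016} and \citet{bun2017}. Draw $\theta$ uniformly from $[-1,1]^k$. Given $\theta$, draw the $X_j$ independently, with independent coordinates and mean $\theta$. In each coordinate $l$,
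\[
\E\Big[M_l\sum_j(X_{j,l}-\theta_l)\ \Big|\ \theta\Big]=(1-\theta_l^2)\,\partial_l\E[M_l\mid\theta].
\]
Integration by parts gives
\begin{equation}\label{eq:fp}
\sum_{j=1}^J\E\inp M{X_j-\theta}=2\E\inp\theta M\ge\frac{2k}3-2\sqrt k\,\E\norm{M-\bar X}.
\end{equation}
Compare with a run in which $X_j$ is replaced by an independent copy. Group privacy and Hoeffding's inequality give
\[
\Pb(\inp M{X_j-\theta}>t)\le e^{g\epsilon}\big(e^{-t^2/(2k)}+\delta/\epsilon\big),\qquad e^{g\epsilon}\le\delta^{-1/2}.
\]
Cap this bound at one and integrate over $t\in[0,2k]$. Since $k\delta\le\epsilon^2$, we get $\E\inp M{X_j-\theta}\le C\sqrt{k\Lambda}$. For small $c_1$, the left-hand side of \eqref{eq:fp} is thus at most $k/3$, so $\E\norm{M-\bar X}\ge\sqrt k/6$. By \eqref{eq:mean}, on some instance the gradient norm exceeds $\sqrt{qLF}/400$ with probability at least $1/15$. This proves the bound $c\sqrt{LF\rho_{\rm c}}$. \qed

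\end{document}
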